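# A sharp parameter threshold for nonstationary iterated Tikhonov regularization with non-attainable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Stals proved that nonstationary iterated Tikhonov regularization converges for an arbitrary Banach data space when the equation has a solution. We study what happens when it has only a best approximate solution. For unknowns in an infinite-dimensional closed subspace of $L^p$, $1<p<\infty$, we find a necessary and sufficient condition on the regularization parameters for norm convergence in all data spaces that are uniformly convex of power type. The parameters $\alpha_n=\exp(-\exp(n^\beta))$ satisfy it exactly when $\beta\ge 1/2$. Every sequence admitted by the theorem of Jin and Stals violates it. For such a sequence the method can fail under every stopping rule, in a uniformly convex and uniformly smooth data space arbitrarily close to a Hilbert space.

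## 1. Introduction

Let $A:\mathcal X\to\mathcal Y$ be a bounded linear operator between real Banach spaces, with $\mathcal X$ uniformly convex and uniformly smooth. To solve the ill-posed equation
$$Ax=y,\tag{1.1}$$
Jin and Stals [11] introduced the iteration
$$x_n=\arg\min_{x\in\mathcal X}\Big\{\frac1r\|Ax-y\|^r+\alpha_n\Delta_p(x,x_{n-1})\Big\},\tag{1.2}$$
where $\alpha_n>0$, $1<p<\infty$, $1\le r<\infty$, and $\Delta_p$ is the Bregman distance of $\|\cdot\|^p/p$. Assuming that (1.1) is solvable, they proved norm convergence whenever
$$t_n:=\sum_{i=1}^n\alpha_i^{-1}\to\infty.\tag{1.3}$$
If also $\alpha_n\le c_0\alpha_{n+1}$, the discrepancy principle makes (1.2) a regularization method. Neither result needs any assumption on the geometry of $\mathcal Y$. More general penalties were treated in [12], again for solvable equations.

Model errors or outliers can make the data non-attainable. One then seeks the *best approximate solution* $x^\dagger$, which minimizes $\Delta_p(\cdot,x_0)$ among the minimizers of $\|Ax-y\|$. For the classical method in Hilbert spaces [9] this causes no difficulty, since projecting $y$ onto $\overline{\mathcal R(A)}$ does not change the iterates. Mathé and Hofmann [13] recently showed that ordinary Tikhonov regularization also converges for non-attainable data when both spaces are uniformly convex. One may therefore expect the same of (1.2).

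There is a reason for caution: (1.2) is a proximal point method, and for general convex functions such methods need not converge in norm. Güler [8] deduced this from an example of Baillon [1], and simpler examples [2, 3] are based on the work of Hundal [10]. Those results do not address residuals measured in a uniformly convex norm, and they give no criterion separating good parameter sequences from bad ones.

We will obtain such a criterion. For $\Lambda>1$ put
$$I_k=\{n:\Lambda^k\le\log t_n<\Lambda^{k+1}\},\qquad N_k=\sum_{n\in I_k}\frac1{\alpha_nt_n},\qquad \sigma(\Lambda)=\sum_{k=1}^\infty\frac1{1+N_k}.\tag{1.4}$$
Let $\mathcal X$ be an infinite-dimensional closed subspace of $L^p$ and assume (1.3). We prove that (1.2) converges to $x^\dagger$, whenever $x^\dagger$ exists and $\mathcal Y$ is uniformly convex of power type, if and only if
$$\sigma(\Lambda)=\infty\quad\text{for every }\Lambda>1.$$
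No monotonicity of $\{\alpha_n\}$ is assumed. The condition remains necessary in every infinite-dimensional uniformly convex and uniformly smooth $\mathcal X$. When it fails, the Bregman error may stay above any prescribed fraction, less than one, of its initial value.

Our counterexamples use the idea of Baillon and Hundal of turning the error through consecutive coordinate planes. The new difficulty is that uniform convexity of $\mathcal Y$ sets a deadline for each turn. Effectively only $N_k$ steps are available for the $k$th turn, and it consumes an amount of order $1/N_k$ of the error. We attain this order by a fixed point argument, in which the operator is chosen according to the iterates it generates.

Section 2 collects the facts on Banach spaces that we need. Section 3 proves sufficiency, and section 4 constructs the counterexamples. Section 5 lists some remaining questions.

## 2. Preliminaries on Banach spaces

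Throughout, $\mathcal X$ is uniformly convex and uniformly smooth. The duality mapping $J_p$ is the derivative of $\|\cdot\|^p/p$, and
$$\Delta_p(\bar x,x)=\tfrac1p\|\bar x\|^p-\tfrac1p\|x\|^p-\langle J_p(x),\bar x-x\rangle .$$
We use the following standard facts, see [11, section 2] and [16]. The map $J_p$ is continuous, strictly monotone and bounded on bounded sets. If $\Delta_p$ and one of its arguments stay bounded, so does the other argument. For bounded sequences, $\Delta_p(\bar x_i,x_i)\to0$ if and only if $\|\bar x_i-x_i\|\to0$. Direct calculation gives
$$\begin{aligned}\Delta_p(x,x')-\Delta_p(x,x'')&=\Delta_p(x'',x')+\langle J_p(x')-J_p(x''),x''-x\rangle\\&=-\Delta_p(x',x'')+\langle J_p(x')-J_p(x''),x'-x\rangle .\end{aligned}\tag{2.1}$$
We write $a\asymp b$ if each of $a,b$ is at most a constant multiple of the other.

**Lemma 2.1.** *Let $\psi(a)=|a|^{p/2}\operatorname{sign}a$. In a closed subspace of $L^p$,*
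$$\Delta_p(x+h,x)\asymp\int(|x|+|h|)^{p-2}h^2\asymp\|\psi(x+h)-\psi(x)\|_{L^2}^2 .$$

**Proof.** The three integrands are continuous, $p$-homogeneous functions of $(x,h)\in\mathbb R^2\setminus\{0\}$, positive for $h\neq0$. After division by $h^2$, each has a positive finite limit at $(\pm1,0)$. Their ratios are therefore bounded on the unit circle, and hence everywhere. □

A space $\mathcal Y$ is *$q$-convex* if, for some $c>0$, we have $\|(z+z')/2\|\le1-c\|z-z'\|^q$ whenever $\|z\|,\|z'\|\le1$. It is *uniformly convex of power type* if it is $q$-convex for some $2\le q<\infty$. It is *2-smooth* if $\|z+h\|+\|z-h\|\le2+C\|h\|^2$ whenever $\|z\|=1$.

For $q>2$ let $E_q$ be the Day–James plane (cf. [6]), that is, $\mathbb R^2$ with
$$\|(a,b)\|=\begin{cases}(a^2+b^2)^{1/2},&ab\ge0,\\(|a|^q+|b|^q)^{1/q},&ab\le0.\end{cases}$$
All our counterexamples have the data space $\mathcal Y_q:=\ell^2(E_q)$.

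**Lemma 2.2.** *$\mathcal Y_q$ is a $q$-convex and 2-smooth Banach space, and $2^{1/q-1/2}\|z\|_{\ell^2}\le\|z\|\le\|z\|_{\ell^2}$.*

**Proof.** The two formulas have equal values and gradients on the axes away from the origin. Thus $\|\cdot\|^2$ and $g=\|\cdot\|^q$ are $C^1$ on $\mathbb R^2$. On each closed quadrant the gradient of $\|\cdot\|^2$ is Lipschitz, and
$$(\nabla g(z)-\nabla g(z'))\cdot(z-z')\ge c|z-z'|^q .$$
Every segment splits into at most three pieces, each in a closed quadrant. So both properties hold on $\mathbb R^2$, with a smaller $c$. Hence $E_q$ is a $q$-convex and 2-smooth normed space. Both properties pass from a space $E$ to $\ell^2(E)$ by [7]. The last assertion is the comparison of the $\ell^q$ and $\ell^2$ norms on $\mathbb R^2$. □

**Lemma 2.3.** *Let $\dim\mathcal X=\infty$, $e_1\in\mathcal X$, $e_1^*\in\mathcal X^*$ and $e_1^*(e_1)=1$. This pair extends to bounded sequences $\{e_k\}$, $\{e_k^*\}$ with $e_i^*(e_k)=\delta_{ik}$. If $\mathcal X$ is separable, we may also require $\bigcap_k\ker e_k^*=\{0\}$.*

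**Proof.** Take a normalized basic sequence $\{e_k\}_{k\ge2}$ in $\ker e_1^*$. Extend its coefficient functionals to $\ker e_1^*$ by the Hahn–Banach theorem, and let them vanish at $e_1$. In the separable case use instead the theorem of [15] that every separable infinite-dimensional Banach space has a bounded biorthogonal sequence whose functionals separate points. □

## 3. The method and convergence analysis

Put $F(x)=\|Ax-y\|^r/r$. We assume (1.3) and that the set $S$ of minimizers of $F$ is non-empty. Then $\Delta_p(\cdot,x_0)$ has a unique minimizer $x^\dagger$ on $S$. Set $t_0=0$ and
$$u_n=x_n-x^\dagger,\quad \xi_n=J_p(x_n)-J_p(x^\dagger),\quad D_n=\Delta_p(x^\dagger,x_n),\quad f_n=F(x_n)-F(x^\dagger).$$
The optimality condition for (1.2) reads
$$\alpha_n(\xi_{n-1}-\xi_n)=A^*z_n^*\in\partial F(x_n),\qquad\|z_n^*\|\le\|Ax_n-y\|^{r-1},\tag{3.1}$$
with the convention $0^0=1$. Since $x^\dagger+\mathcal N(A)\subset S$, the functional $\xi_0$ annihilates $\mathcal N(A)$. By (3.1), so does every $\xi_n$.

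The following estimates are familiar from the theory of proximal point methods [5, 8].

**Lemma 3.1.** *The sequences $\{f_n\}$ and $\{D_n\}$ are non-increasing. The norms $\|u_n\|$ and $\|\xi_n\|$ are bounded in terms of $p$, $x_0$ and $x^\dagger$ alone. Moreover,*
$$(t_m-t_l)f_m\le D_l-D_m\le\langle\xi_l-\xi_m,u_l\rangle,\qquad 0\le l<m,\tag{3.2}$$
$$\sum_{n=1}^\infty\alpha_nt_n\,\Delta_p(x_n,x_{n-1})\le D_0.\tag{3.3}$$

**Proof.** Comparing $x_n$ with $x_{n-1}$ in (1.2) gives
$$\alpha_n\Delta_p(x_n,x_{n-1})\le f_{n-1}-f_n.\tag{3.4}$$
By (2.1) and (3.1), for every $x\in\mathcal X$,
$$\Delta_p(x,x_{n-1})-\Delta_p(x,x_n)\ge\Delta_p(x_n,x_{n-1})+\alpha_n^{-1}\big(F(x_n)-F(x)\big).\tag{3.5}$$
With $x=x^\dagger$, these give the monotonicity, the boundedness and the left inequality in (3.2). The right inequality follows from the second line of (2.1). Combining (3.5) with $t_{n-1}$ times (3.4) yields
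$$\alpha_nt_n\Delta_p(x_n,x_{n-1})+t_nf_n-t_{n-1}f_{n-1}\le D_{n-1}-D_n,$$
and summation proves (3.3). □

We next extend [11, lemma 3.4] to perturbations of the operator.

**Lemma 3.2.** *For fixed $n$, the iterate $x_n$ depends continuously on $(A,y)$ in the norm topologies.*

**Proof.** Let $(A^i,y^i)\to(A,y)$, and suppose inductively that $x_{n-1}^i\to x_{n-1}$. The functionals $\Phi^i$ minimized in (1.2) converge uniformly on bounded sets to the corresponding functional $\Phi$. Their minimizers $x_n^i$ are bounded, because $\Phi^i(x_n^i)\le\Phi^i(x^i_{n-1})$. Hence $\Phi(x_n^i)\to\Phi(x_n)$. Inequality (3.5) says that $\alpha_n\Delta_p(x,x_n)\le\Phi(x)-\Phi(x_n)$, so $x_n^i\to x_n$. □

Let $x_n^\delta$ denote the iterates for data $y^\delta$ with $\|y^\delta-y\|\le\delta$.

**Theorem 3.3.** *Let $\mathcal X$ be a closed subspace of $L^p$, with the same $p$ as in (1.2), and let $\mathcal Y$ be $q$-convex. Assume (1.3), $S\ne\emptyset$, and $\sigma(\Lambda)=\infty$ for some $\Lambda>q$. Then $x_n\to x^\dagger$. Moreover, $x^\delta_{n(\delta)}\to x^\dagger$ as $\delta\to0$ whenever $n(\delta)\to\infty$ and $\delta t_{n(\delta)}\to0$.*

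**Proof.** Put $\mu=\|Ax^\dagger-y\|$ and $\rho_n=\|Ax_n-y\|$. If $\mu=0$, then $x_n\to x^\dagger$ by [11, lemma 3.1], the result quoted at (1.3). So let $\mu>0$, and suppose that $D_\infty:=\lim D_n>0$.

By (3.2) we have $f_m\le D_0/t_m$, and hence $\rho_m-\mu\le C/t_m$. The midpoint of $Ax_m-y$ and $Ax^\dagger-y$ has norm at least $\mu$. Thus $q$-convexity gives
$$c\|Au_m\|^q\le\rho_m^{q-1}(\rho_m-\mu)\le C/t_m.\tag{3.6}$$
In particular all weak cluster points of $\{u_m\}$ lie in $\mathcal N(A)$, and so $\langle\xi_0,u_m\rangle\to0$.

For large $k$, let $l$ be the last index with $\log t_l<\Lambda^k$ and $m$ the first with $\log t_m\ge\Lambda^{k+1}$. Both tend to infinity with $k$. By (3.1) and (3.6),
$$|\langle\xi_l-\xi_0,u_m\rangle|\le Ct_l\,t_m^{-1/q}\le C\exp\big(\Lambda^k(1-\Lambda/q)\big)\to0 .$$
Therefore, for large $k$,
$$\Delta_p(x_m,x_l)=\Delta_p(x_m,x^\dagger)+D_l-\langle\xi_l,u_m\rangle\ge D_\infty/2 .$$
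The indices $l<n\le m$ form the set $I_k\cup\{m\}$, and $\alpha_mt_m\ge1$. Lemma 2.1, the triangle inequality in $L^2$ and the Cauchy–Schwarz inequality give
$$D_\infty\le C\Big(\sum_{l<n\le m}\Delta_p(x_n,x_{n-1})^{1/2}\Big)^2\le C(1+N_k)\sum_{l<n\le m}\alpha_nt_n\Delta_p(x_n,x_{n-1}).$$
The last sum tends to zero by (3.3). Hence $I_k\neq\emptyset$ for all large $k$, and then $m\in I_{k+1}$. Each $n$ thus occurs in the sum for at most two large values of $k$. Dividing by $1+N_k$, summing over $k$ and using (3.3), we find $\sigma(\Lambda)<\infty$. This contradiction proves $x_n\to x^\dagger$.

For noisy data we have $\|Ax^\dagger-y^\delta\|\le\mu+\delta$ and $\|Ax_n^\delta-y^\delta\|\ge\mu-\delta$. By (3.5) for $y^\delta$, the $n$th step therefore increases $\Delta_p(x^\dagger,x_n^\delta)$ by at most $C\delta/\alpha_n$ when $\delta\le1$. For fixed $m$ and small $\delta$ we obtain
$$\Delta_p(x^\dagger,x^\delta_{n(\delta)})\le\Delta_p(x^\dagger,x_m^\delta)+C\delta t_{n(\delta)} .$$
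Let $\delta\to0$, using lemma 3.2, and then let $m\to\infty$. □

Some data spaces need no condition beyond (1.3). The proof adapts the reflection argument for even and nearly even functionals [4, 14].

**Proposition 3.4.** *Let $\mathcal Y$ be a closed subspace of $L^s$ with $1<s<\infty$, or let $\mathcal Y$ be 2-convex and 2-smooth. If (1.3) holds and $S\neq\emptyset$, then $x_n\to x^\dagger$.*

**Proof.** In the second case put $s=2$. Let $z=Ax^\dagger-y$. By minimality of $\|z\|$, for $h\in\mathcal R(A)$ we have $\|z+h\|^s-\|z\|^s=s\Delta_s(z+h,z)$. This convex function of $h$ vanishes at $0$ and is comparable to an even function. In the first case this follows from lemma 2.1, and in the second from $\Delta_2(z+h,z)\asymp\|h\|^2$, see [16]. Hence there is $\theta>0$ with $\|z-\theta h\|\le\|z+h\|$ for all $h\in\mathcal R(A)$.

The point $\hat x=x^\dagger-\theta u_m$ thus satisfies $F(\hat x)\le F(x_n)$ for $n\le m$. For $l<m$, the affine function $\Delta_p(\cdot,x_l)-\Delta_p(\cdot,x_m)$ is non-negative at $\hat x$ by (3.5). Evaluating it at $x^\dagger=(\hat x+\theta x_m)/(1+\theta)$ gives
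$$\theta\,\Delta_p(x_m,x_l)\le(1+\theta)(D_l-D_m).$$
So $\{x_n\}$ is a Cauchy sequence, and its limit $\bar x$ lies in $S$ by (3.2). Strict convexity of $\mathcal Y$ gives $\bar x-x^\dagger\in\mathcal N(A)$. Hence $\langle J_p(\bar x)-J_p(x^\dagger),\bar x-x^\dagger\rangle=0$, and $\bar x=x^\dagger$. □

## 4. Counterexamples

### 4.1. A half-turn in the plane

For $0\le\theta\le\pi$ put
$$\nu(\theta)=(-\cos\theta,-\sin\theta),\qquad W(\theta)=\{\rho(\sin\phi,-\cos\phi):\rho\ge0,\ \theta\le\phi\le\pi\}.$$
The wedges $W(\theta)$ shrink from the right half-plane to the ray through $(0,1)$. Since $\nu(\theta)\cdot(\sin\phi,-\cos\phi)=\sin(\theta-\phi)$, we have
$$\nu(\theta')\cdot P\le\operatorname{dist}(P,W(\theta))+(\theta'-\theta)|P|,\qquad\theta\le\theta'\le\pi,\quad P\in\mathbb R^2 .\tag{4.1}$$
The unit vectors in the polar cone of $W(\theta)$ are the $\nu(\phi)$ with $0\le\phi\le\theta$. Thus $\operatorname{dist}(P,W(\theta))=\max_{0\le\phi\le\theta}(\nu(\phi)\cdot P)_+$. If $\theta_j=j\pi/M$ with $M\ge2$, each $\nu(\phi)$ is a combination of two neighbouring $\nu(\theta_i)$ with coefficients in $[0,1]$. Consequently
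$$\operatorname{dist}(P,W(\theta_j))\le2\max_{0\le i\le j}(\nu(\theta_i)\cdot P)_+ .\tag{4.2}$$

**Lemma 4.1.** *Let $M\ge2$ be even, $\varepsilon=1/M$, $\theta_j=j\pi/M$ and $K\ge1$. For $0\le j\le M$, let $P_j,\zeta_j\in\mathbb R^2$ have length at most $K$, with $\operatorname{dist}(P_j,W(\theta_j))\le K\varepsilon$. Let $d_0\ge\dots\ge d_M$ and $\gamma_1,\dots,\gamma_M\ge\omega\ge0$ satisfy*

*(i) $(\zeta_{j-1}-\zeta_j)\cdot v\le\gamma_j|v|$ for $v\in W(\theta_j)$ and $1\le j\le M$;*

*(ii) $d_i-d_j\le(\zeta_i-\zeta_j)\cdot P_i+\omega$ for $i<j$.*

*Then $d_0-d_M\le C(\varepsilon+\Gamma)$, where $\Gamma=\sum_j\gamma_j$ and $C$ depends only on $K$.*

**Proof.** Write $\eta_j=\zeta_{j-1}-\zeta_j=(\eta_j',\eta_j'')$ and $P_j=(P_j',P_j'')$. Sums of consecutive $\eta_j$ have length at most $2K$. We use the following observation: if $b_j\ge0$, and either $a_j\le b_j$ for all $j$ or $a_j\ge-b_j$ for all $j$, then $\sum|a_j|\le|\sum a_j|+2\sum b_j$.

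Taking $v=(0,1)$ in (i) gives $\eta_j''\le\gamma_j$ for all $j$. Taking $v=(1,0)$ gives $\eta_j'\le\gamma_j$ for $j\le M/2$. Thus
$$\sum_{j\le M}|\eta_j''|+\sum_{j\le M/2}|\eta_j'|\le4K+4\Gamma .$$
Let $h$ be the first index $h\ge M/2$ with $P_h'\le K\varepsilon$. It exists because $P'_M\le K\varepsilon$. For $M/2<j\le h$ we have $P_{j-1}'>K\varepsilon$ and $-K\varepsilon\le P_{j-1}''\le K$. By (ii),
$$0\le d_{j-1}-d_j\le\eta_j'P_{j-1}'+K\varepsilon|\eta_j''|+2K\gamma_j ,$$
so $\eta_j'\ge-|\eta_j''|-2\gamma_j/\varepsilon$. The observation now gives
$$\varepsilon\sum_{j\le h}|\eta_j|\le C(\varepsilon+\Gamma).$$
Each $P_{j-1}$ lies within $C\varepsilon$ of a point of $W(\theta_j)$ of length at most $K$. Hence (i) and (ii) yield $d_{j-1}-d_j\le C\varepsilon|\eta_j|+C\gamma_j$, and therefore $d_0-d_h\le C(\varepsilon+\Gamma)$.

Finally, $|P_h'|\le K\varepsilon$, $-K\varepsilon\le P_h''\le K$ and $\sum_{j>h}\eta_j''\le\Gamma$. So (ii) gives $d_h-d_M\le C(\varepsilon+\Gamma)$. □

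### 4.2. Construction of the operator

Suppose that $\dim\mathcal X=\infty$, that $\sigma(\Lambda)<\infty$ for some $\Lambda>1$, and that $q>2\Lambda^3$. Fix two distinct points $x_0,x^\dagger\in\mathcal X$. Apply lemma 2.3 to
$$e_1=u_0,\qquad e_1^*=\xi_0/\langle\xi_0,u_0\rangle ,$$
and define $\Pi_ku=(e_k^*(u),e_{k+1}^*(u))$ and $Q_k(a,b)=ae_k+be_{k+1}$.

The construction has two parameters: a number $R\ge3$, and an integer $k_0\ge0$ that is large depending on $R$. Constants $C$ may depend on the objects already fixed, but never on $R$, $k_0$ or running indices.

*Checkpoints.* Put $H_k=\exp(\Lambda^{2k+k_0})$, so that $H_{k+1}=H_k^{\Lambda^2}$. Since $\sigma(\Lambda)<\infty$, we have $N_k\to\infty$. For $k\ge1$ let $n_{k,0}$ be the first index in $I_{2k+k_0}$. Writing $T_{k,j}=t_{n_{k,j}}$, let $n_{k,j}$ be the first index with $t_n\ge RT_{k,j-1}$, for as long as this index belongs to $I_{2k+k_0}$. Discard the last one if necessary, so that the final value $M_k$ of $j$ is even. Then
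$$H_k\le T_{k,j}<H_k^\Lambda\quad(0\le j\le M_k),\qquad M_k\le\Lambda\log H_k .\tag{4.3}$$
We have $1/(\alpha_nt_n)\le\min\{1,\log(t_n/t_{n-1})\}$. So the indices with $T_{k,j}\le t_n<RT_{k,j}$ contribute at most $1+\log R$ to $N_{2k+k_0}$, and
$$M_k+2\ge N_{2k+k_0}/(1+\log R).$$
Put $\varepsilon_k=1/M_k$ and $\varepsilon_0=0$. It follows that, for fixed $R$,
$$\sum_k\varepsilon_k\to0\quad\text{as }k_0\to\infty .\tag{4.4}$$
Set $n_{1,-1}=0$ and $n_{k,-1}=n_{k-1,M_{k-1}}$ for $k\ge2$. We take $k_0$ so large that $M_k\ge2$ and $T_{k,0}\ge2T_{k,-1}$ for all $k$.

*Operator and data.* For $k\ge1$ and $0\le j\le M_k$ define
$$\theta_{k,j}=\frac{j\pi}{M_k},\qquad a_{k,j}(u)=\nu(\theta_{k,j})\cdot\Pi_ku,\qquad b_k=\Big(\frac{2^{-k}}{M_k+1}\Big)^{1/2}.$$
Note that $a_{k,0}=-e_k^*$ and $a_{k,M_k}=e_k^*$. Given numbers $L_{k,j}\in[0,D_0]$, put
$$w_{k,j}=\frac{1+M_k^2L_{k,j}}{T_{k,j}},\qquad Ax=\big((0,\sqrt{w_{k,j}}\,a_{k,j}(x))\big)_{k,j},\qquad y=Ax^\dagger-\big((b_k,0)\big)_{k,j}.$$
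By (4.3),
$$\sum_jw_{k,j}\le C(\log H_k)^3/H_k .\tag{4.5}$$
Thus $\sum_{k,j}w_{k,j}\le C$, and $A:\mathcal X\to\mathcal Y_q$ is compact with $\mathcal N(A)=\bigcap_k\ker e_k^*$. Since $\sum_k(M_k+1)b_k^2=1$,
$$\|Ax-y\|^2=1+G(x-x^\dagger),\qquad G(u)=\sum_{k,j}\varphi_{k,j}(a_{k,j}(u)),$$
where
$$\varphi_{k,j}(s)=\begin{cases}w_{k,j}s^2,&s\ge0,\\(b_k^q+w_{k,j}^{q/2}|s|^q)^{2/q}-b_k^2,&s<0.\end{cases}$$
Each $\varphi_{k,j}$ is convex, $C^1$, and positive away from $0$. Differentiation shows that
$$|\varphi_{k,j}'(s)|\le2w_{k,j}|s|\quad(s\in\mathbb R),\qquad|\varphi_{k,j}'(s)|\le2b_k^{2-q}w_{k,j}^{q/2}|s|^{q-1}\quad(s<0).\tag{4.6}$$
We have $S=x^\dagger+\mathcal N(A)$. As $\xi_0$ is a multiple of $e_1^*$, it annihilates $\mathcal N(A)$. So the prescribed point $x^\dagger$ is indeed the best approximate solution.

*Choice of the weights.* Run (1.2) for this problem and consider the map
$$(L_{k,j})\mapsto(D_{n_{k,j-1}}-D_{n_{k,j}}).$$
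By lemma 3.1 it maps a countable product of intervals $[0,D_0]$ into itself. By (4.5) and dominated convergence, coordinatewise convergence of $(L_{k,j})$ implies norm convergence of $(A,y)$. The map is therefore continuous in the product topology, by lemma 3.2. The Schauder–Tychonoff theorem provides a fixed point, which we use from now on. Thus
$$L_{k,j}=D_{n_{k,j-1}}-D_{n_{k,j}},\qquad k\ge1,\ 0\le j\le M_k .\tag{4.7}$$

### 4.3. Estimates for the iterates

The numbers $k$, $M_k$ and $1/b_k$ are bounded by a constant times a fixed power of $\log H_k$. By (4.3), for any fixed $a\ge0$ and $\rho>0$,
$$(\log H_k)^aH_k^{-\rho}\le C\varepsilon_k^2 .\tag{4.8}$$
Lemma 3.1 gives $G(u_n)\le C$. Since $F=(1+G)^{r/2}/r$, it follows that $G(u_n)\le Cf_n$ and, by (3.1), that
$$\xi_{n-1}-\xi_n=\frac{\kappa_n}{\alpha_n}\sum_{k,j}\varphi_{k,j}'(a_{k,j}(u_n))\,a_{k,j},\qquad0<\kappa_n\le C.\tag{4.9}$$

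**Lemma 4.2.** *If $0\le j\le M_k$ and $n\ge n_{k,j}$, then*
$$\operatorname{dist}(\Pi_ku_n,W(\theta_{k,j}))\le C\varepsilon_k,\qquad\sum_{i<k}|e_i^*(u_n)|\le C\varepsilon_k^2 .$$

**Proof.** Let $0\le i\le j$. Since $T_{k,i}\ge2T_{k,i-1}$, (3.2) and (4.7) give $T_{k,i}f_n\le2L_{k,i}$. Hence
$$(1+M_k^2L_{k,i})\,(a_{k,i}(u_n))_+^2\le T_{k,i}G(u_n)\le CL_{k,i}.$$
So $a_{k,i}(u_n)\le C\varepsilon_k$, and (4.2) proves the first estimate.

For $i<k$, both $e_i^*$ and $-e_i^*$ occur in $G$ with weights at least $H_k^{-1/\Lambda}$. Also $G(u_n)\le C/t_n\le C/H_k$. Thus $|e_i^*(u_n)|^2\le CH_k^{1/\Lambda-1}$, and (4.8) proves the second estimate. □

**Lemma 4.3.** *Let $0\le l<m\le n_{k,M_k}$.*

*(a) If $e_1^*(u)=\dots=e_{k+1}^*(u)=0$, then $|\langle\xi_l-\xi_m,u\rangle|\le C\varepsilon_k^2\|u\|$.*

*(b) If $l=n_{k,j-1}$ and $m=n_{k,j}$ with $0\le j\le M_k$, and $v\in W(\theta_{k,j})$ is a unit vector, then*
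$$\langle\xi_l-\xi_m,Q_kv\rangle\le C\varepsilon_k^2+C\sum_{i=j+1}^{M_k}R^{j-i}(1+M_k^2L_{k,i})\,(\nu(\theta_{k,i})\cdot v)_+\max_{l<n\le m}(a_{k,i}(u_n))_+ .$$

**Proof.** Sum (4.9) over $l<n\le m$, noting that $\sum\alpha_n^{-1}\le t_m\le H_k^\Lambda$. We call the terms with first index $k'$ block $k'$. By (4.5), (4.6) and (4.8), the blocks $k'>k$ contribute a functional of norm at most
$$CH_k^\Lambda\sum_{k'>k}\frac{(\log H_{k'})^3}{H_{k'}}\le C\sum_{k'>k}(\log H_{k'})^3H_{k'}^{1/\Lambda-1}\le C\varepsilon_k^2 .$$
The other blocks vanish on the vector $u$ in (a), which proves (a).

On $Q_kv$ the blocks $k'\le k-2$ vanish. In blocks $k-1$ and $k$, first consider the terms with $a_{k',i}(u_n)<0$. By the second bound in (4.6), their total contribution is at most
$$C(\log H_k)^CH_k^\Lambda H_{k-1}^{-q/2}=C(\log H_k)^CH_k^{\Lambda-q/(2\Lambda^2)}\le C\varepsilon_k^2,$$
because $q>2\Lambda^3$.

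In the remaining terms, $\varphi_{k',i}'(a_{k',i}(u_n))=2w_{k',i}(a_{k',i}(u_n))_+\ge0$. The first coordinate of $v$ is non-negative, so $a_{k-1,i}(Q_kv)\le0$ for all $i$. Also $a_{k,i}(Q_kv)=\nu(\theta_{k,i})\cdot v\le0$ for $i\le j$. Only the terms of block $k$ with $i>j$ can therefore be positive. For these, $t_mw_{k,i}\le R^{j-i}(1+M_k^2L_{k,i})$, which proves (b). □

**Lemma 4.4.** *There is a choice of $R$, independent of $k_0$, for which*
$$\sum_{j=0}^{M_k}L_{k,j}\le C(\varepsilon_{k-1}+\varepsilon_k),\qquad k\ge1 .$$

**Proof.** We first estimate $\mathcal L=\sum_{j\ge1}L_{k,j}$. We apply lemma 4.1 with $M=M_k$ and
$$P_j=\Pi_ku_{n_{k,j}},\qquad\zeta_j=Q_k^*\xi_{n_{k,j}},\qquad d_j=D_{n_{k,j}} .$$
Lemmas 3.1 and 4.2 supply the constant $K$. Decompose
$$u_n=\sum_{i<k}e_i^*(u_n)e_i+Q_k\Pi_ku_n+\tilde u_n,\tag{4.10}$$
where $\tilde u_n$ is annihilated by $e_1^*,\dots,e_{k+1}^*$. For $n\ge n_{k,0}$ the first sum has norm at most $C\varepsilon_k^2$, and $\|\tilde u_n\|\le C$. So (3.2) and lemma 4.3(a) give condition (ii) with $\omega=C\varepsilon_k^2$.

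Let $1\le j<i$, let $n>n_{k,j-1}$, and let $v\in W(\theta_{k,j})$ be a unit vector. By (4.1) and lemma 4.2, both $\nu(\theta_{k,i})\cdot v$ and $a_{k,i}(u_n)$ are at most $C(i-j)\varepsilon_k$. Lemma 4.3(b) therefore gives condition (i) with
$$\gamma_j=C\varepsilon_k^2+C\sum_{i>j}(i-j)^2R^{j-i}(\varepsilon_k^2+L_{k,i}),$$
where we enlarge $C$ so that $\gamma_j\ge\omega$. Since $\sum_{i\ge1}i^2R^{-i}\le C/R$, we have $\Gamma\le C\varepsilon_k+C\mathcal L/R$. Lemma 4.1 and (4.7) yield
$$\mathcal L\le C\varepsilon_k+C\mathcal L/R .$$
Fix $R\ge3$ at least twice the last constant. Then $\mathcal L\le C\varepsilon_k$, and in particular
$$(1+M_k^2L_{k,i})\,\varepsilon_k\le C,\qquad i\ge1.\tag{4.11}$$

It remains to estimate $L_{k,0}\le\langle\xi_l-\xi_m,u_l\rangle$, where $l=n_{k,-1}$ and $m=n_{k,0}$. Let $k\ge2$. Lemma 4.2, applied at the end of block $k-1$, shows that for $n\ge l$,
$$\sum_{i<k}|e_i^*(u_n)|\le C\varepsilon_{k-1},\qquad\operatorname{dist}(\Pi_ku_n,W(0))=(-e_k^*(u_n))_+\le C\varepsilon_{k-1}.$$
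By (4.10), $u_l$ is within $C\varepsilon_{k-1}$ of $Q_kv+\tilde u_l$ for some $v\in W(0)$, with $|v|,\|\tilde u_l\|\le C$. By (4.1),
$$\nu(\theta_{k,i})\cdot v\le Ci\varepsilon_k,\qquad a_{k,i}(u_n)\le C(\varepsilon_{k-1}+i\varepsilon_k).\tag{4.12}$$
For $k=1$ we have $u_l=e_1=Q_1v$ with $v=(1,0)$. Then $\nu(\theta_{1,i})\cdot v>0$ only if $i\varepsilon_1>1/2$, and for those $i$ the bounds (4.12) are trivial.

In both cases lemma 4.3, (4.11) and (4.12) give
$$L_{k,0}\le C\varepsilon_{k-1}+C\varepsilon_k^2+C\sum_{i\ge1}iR^{-i}(\varepsilon_{k-1}+i\varepsilon_k)\le C(\varepsilon_{k-1}+\varepsilon_k).\qquad\square$$

### 4.4. The threshold

**Theorem 4.5.** *Let $\mathcal X$ be an infinite-dimensional, uniformly convex and uniformly smooth Banach space, and let $1<p<\infty$ and $1\le r<\infty$. Suppose that $\sigma(\Lambda)<\infty$ for some $\Lambda>1$, and let $q>2\Lambda^3$. For any distinct $x_0,x^\dagger\in\mathcal X$ and any $0<\eta<1$, there are a compact operator $A:\mathcal X\to\mathcal Y_q$ and data $y\in\mathcal Y_q$, with best approximate solution $x^\dagger$, such that*
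$$\Delta_p(x^\dagger,x_n)\ge(1-\eta)\,\Delta_p(x^\dagger,x_0)\qquad\text{for all }n .$$
*If $\mathcal X$ is separable, $A$ can be chosen injective.*

**Proof.** By (4.7) and lemma 4.4,
$$D_0-D_n\le\sum_{k,j}L_{k,j}\le C\sum_k\varepsilon_k .$$
By (4.4) this is at most $\eta D_0$ when $k_0$ is large. Injectivity follows from lemma 2.3. □

**Theorem 4.6.** *Let $\mathcal X$ be an infinite-dimensional closed subspace of $L^p$, where $1<p<\infty$ is the exponent in (1.2). Fix $x_0\in\mathcal X$, $1\le r<\infty$ and positive numbers $\alpha_n$ satisfying (1.3). The following are equivalent.*

*(a) $\sigma(\Lambda)=\infty$ for every $\Lambda>1$.*

*(b) $x_n\to x^\dagger$ for every problem (1.1) that has a best approximate solution and whose data space is uniformly convex of power type.*

*(c) For every such problem there is a stopping rule $n(\delta,y^\delta)$ such that $x^\delta_{n(\delta,y^\delta)}\to x^\dagger$ whenever $\|y^\delta-y\|\le\delta\to0$.*

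**Proof.** Theorem 3.3 shows that (a) implies (b) and (c). If (a) fails, theorem 4.5 and lemma 2.2 give a problem of the stated kind whose iterates stay a positive distance from $x^\dagger$. Then (b) fails, and (c) fails for $y^\delta=y$. □

**Example 4.7.** Assume (1.3) and $\alpha_n\le c_0\alpha_{n+1}$, as in [11, theorem 3.5]. This includes constant and geometrically decreasing parameters. For $n\ge2$ we have $t_n\le(1+c_0)t_{n-1}$, and hence $\log(t_n/t_{n-1})\le(1+c_0)/(\alpha_nt_n)$. For large $k$, summation over $I_k$ gives
$$(1+c_0)N_k\ge\Lambda^{k+1}-\Lambda^k-\log(1+c_0).$$
Thus $\sigma(\Lambda)<\infty$ for all $\Lambda>1$, and theorem 4.5 applies for every $q>2$. By lemma 2.2, the Banach–Mazur distance from $\mathcal Y_q$ to $\ell^2$ tends to one as $q\downarrow2$. Among $q$-convex and 2-smooth data spaces the range $q>2$ is optimal, by proposition 3.4.

**Example 4.8.** Let $\alpha_n=\exp(-\exp(n^\beta))$ with $\beta>0$. Since $\alpha_{n+1}/\alpha_n\to0$, we have $\alpha_nt_n\to1$ and $\log t_n=\exp(n^\beta)+o(1)$. Up to a bounded number of indices, $I_k$ consists of the $n$ with $k\log\Lambda\le n^\beta<(k+1)\log\Lambda$. Hence
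$$1+N_k\asymp1+k^{1/\beta-1}.$$
The conditions of theorem 4.6 therefore hold if and only if $\beta\ge1/2$. For $\beta<1/2$ there are counterexamples in every $\mathcal Y_q$.

**Remark 4.9.** Take $x_0=0$ in theorem 4.5. Both spaces are uniformly convex, so the minimizers of $\|Ax-y\|^r+\alpha\|x\|^p$ converge in norm to $x^\dagger$ as $\alpha\to0$, by [13, theorem 4]. The failure is thus caused by centring the penalty at the previous iterate.

## 5. Conclusion and questions

The solvability assumption in [11] cannot be weakened to the existence of a best approximate solution for any parameter sequence allowed in the main theorem there. This is so even when $\mathcal X$ is a Hilbert space and $\mathcal Y$ is a uniformly convex and uniformly smooth space close to one. For infinite-dimensional closed subspaces of $L^p$, the series (1.4) identifies exactly the sequences that restore convergence in all data spaces of power type convexity.

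We leave the following questions open.

(a) Theorem 4.5 applies to general $\mathcal X$, whereas theorem 3.3 uses lemma 2.1. For which other spaces $\mathcal X$ is the condition sufficient?

(b) For a single exponent $q$, our sufficient condition involves $\Lambda>q$ and our necessary condition involves $\Lambda<(q/2)^{1/3}$. They agree in examples 4.7 and 4.8. What is the exact criterion for fixed $q$ and irregular parameters?

(c) Which data spaces, beyond those of proposition 3.4, give convergence under (1.3) alone?
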